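# Optimal Mixing of Constant-Coefficient Stochastic Momentum in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares, stochastic accelerated gradient descent (SAGD) is a Markov chain on two consecutive iterates. Zhang, Daneshmand and Hofmann gave two-dimensional examples on which it mixes in time $O(\sqrt\kappa)$, where $\kappa$ is the condition number. We determine how far this can be improved by chains that keep $p$ iterates, use one sample per step, and have constant scalar coefficients tuned to the data distribution. Mixing time refers to the asymptotic Wasserstein-2 rate.

For fixed $p$, fixed dimension and bounded normalized fourth moments, we find the optimal mixing time for every spectrum, up to constant factors. Its logarithm is the value of an interval-cutting problem. It is of order $\kappa^{1/p}$ on the two examples, and we give its worst-case exponent in every dimension.

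For Gaussian inputs in fixed dimension $d\ge2$ and unrestricted $p$, the worst-case optimum is $\Theta\big((\log\kappa)^{2d-2}/\log\log\kappa\big)$. The worst-case optimum remains $\kappa^{o(1)}$ when $d=o(\log\kappa)$, and is at least $\kappa^{1/2-o(1)}$ when $d/\log\kappa\to\infty$.

## 1 Introduction

A stochastic gradient method with constant parameters is a time-homogeneous Markov chain, and its mixing time measures how long it remembers its initialization. One momentum term can reduce this time from order $\kappa$ to order $\sqrt\kappa$. We ask what further momentum terms can achieve for the problem

$$\min_{w\in\mathbb R^d} f(w)=\tfrac12\,\mathbb E\,(y-w^\top x)^2 .$$

The matrix $S=\mathbb E\,xx^\top$ has distinct eigenvalues $0<\mu=\sigma_0<\dots<\sigma_m=L$, where $m\ge1$, and $\kappa=L/\mu$.

**Mixing time of SAGD.** Zhang, Daneshmand and Hofmann [1] study a method with a stepsize $\gamma$, a momentum $\beta$ and an extrapolation $\alpha$. They tune these parameters to the input distribution and obtain mixing time $O(\sqrt\kappa)$ on two examples with $d=2$.

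**SAGD with memory $p$.** Given i.i.d. samples $(x_n,y_n)$, consider

$$v_n=\sum_{j=0}^{p-1}b_jw_{n-j},\qquad w_{n+1}=\sum_{j=0}^{p-1}a_jw_{n-j}-\gamma\,(x_n^\top v_n-y_n)\,x_n. \tag{1}$$

The parameters $\Theta=(a,b,\gamma)$ are real and satisfy $\sum a_j=\sum b_j=1$. The case $p=1$ is SGD. The case $p=2$ is the SAGD of [1], with $a=(1+\beta,-\beta)$ and $b=(1+\alpha,-\alpha)$.

The state $u_n=(w_n,\dots,w_{n-p+1})$ is a Markov chain, whose law we denote by $\nu(u_n)$. Let $r(\Theta)$ be the infimum of those $r\in(0,1)$ for which some law $\pi_\Theta$ with finite second moment satisfies

$$W_2(\nu(u_n),\pi_\Theta)=O(r^n)\quad\text{from every deterministic }u_0 .$$

Set $r(\Theta)=1$ if there is no such $r$. The optimal mixing times are

$$\tau_p=\inf_\Theta\frac1{1-r(\Theta)},\qquad \tau_\infty=\inf_p\tau_p .$$

The classical $\sqrt\kappa$ lower bounds need either high dimension or a method that works for all spectra in $[\mu,L]$. Neither condition holds in the examples of [1]. This leaves the following question.

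> *How fast can a chain of the form (1) mix when it is tuned to a given spectrum?*

**Optimal mixing times.** For fixed $p$ and $d$ and bounded normalized fourth moments, Theorem 5 determines $\tau_p$ for every spectrum up to constant factors. The worst case is of order $\kappa^\theta$, with the following first values of $\theta$.

| distinct eigenvalues | $p=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|---|
| 2 | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |
| 3 | 1 | 1/2 | 1/2 | 3/8 | 1/3 | 1/4 | 1/4 | 5/24 |
| 4 | 1 | 1/2 | 1/2 | 5/12 | 5/12 | 1/3 | 1/3 | 1/4 |

Theorem 7 identifies where the improvement stops. On the Gaussian example of [1], the optimum over all memory lengths is $\Theta(\log^2\kappa/\log\log\kappa)$. This floor is caused by sampling, since it disappears with exact gradients. Theorem 8 shows that, for Gaussian inputs, the square-root barrier returns as the dimension grows past order $\log\kappa$.

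## 2 Related Works

Dieuleveut, Durmus and Bach [2] analyze constant-step SGD as a Markov chain, and [1] extends this view to SAGD. Jain et al. [3] prove a square-root rate for a related accelerated method. Kidambi et al. [4] and Morwani et al. [5] prove lower bounds for stochastic methods with one momentum buffer. Yarotsky and Velikanov [6] and Yarotsky [7] treat arbitrary memory, and [7] obtains up to nearly quadratic acceleration on infinite power-law spectra. The transfer-function description of sampling noise in Section 4 is of the kind used in [6, 7].

The closest work is by Arjevani, Shalev-Shwartz and Shamir [8]. For exact gradients, they prove a lower bound of order $\kappa^{1/p}$ for stationary $p$-step methods. They attain it with coefficient matrices built from the eigendecomposition of the Hessian, and they give a three-step method that beats $\sqrt\kappa$ on two tight clusters. Section 7 adapts their choice of characteristic polynomials. Our results show that $1/p$ is not the worst-case exponent for (1) when there are three or more eigenvalues and $p\ge3$. They give the correct exponent and attain it with one sample per step.

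Methods that must handle all of $[\mu,L]$ cannot beat $\sqrt\kappa$ [9]. Kelner et al. [10] exploit spectral gaps through time-varying stepsizes. For $m+1$ well-conditioned bands in fixed dimension, their stochastic method uses minibatches and $O(\log^{2m+1}\kappa)$ samples at constant accuracy. We reach a polylogarithmic mixing time without a schedule or minibatches. Our lower bounds do not cover schedules.

Choosing $\Theta$ is a simultaneous stabilization problem. The connection between such problems and holomorphic functions with omitted values is classical in control theory [11]. So are the lead compensators used in Section A.4.

## 3 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants. The spectral gaps and their lengths are

$$G_i=[\log\sigma_{i-1},\log\sigma_i],\qquad \ell_i=|G_i|,\qquad 1\le i\le m.$$

We call the spectrum *geometric* if all $\ell_i$ are equal. To (1) we associate

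$$A(z)=z^p-\sum_j a_jz^{p-1-j},\qquad B(z)=\gamma\sum_j b_jz^{p-1-j},$$

$$\chi_i=A+\sigma_iB,\qquad T_i=\frac{\sigma_iB}{\chi_i}=\sum_{n\ge1}t_{i,n}z^{-n}.$$

Any real pair with $A$ monic of degree $p$, $\deg B<p$ and $A(1)=0\ne B(1)$ arises in this way. For $T=\sum_{n\ge0} t_nz^{-n}$, write $\|T\|_r^2=\sum_n|t_n|^2r^{-2n}$.

For $i<m$, the polynomial $\chi_i$ is a positive multiple of

$$L\chi_0+e^{\xi_i}\chi_m,\qquad\text{where}\quad \xi_i=\log\frac{L(\sigma_i-\mu)}{L-\sigma_i}. \tag{2}$$

Here $\xi_0=-\infty$, and we set $\xi_m=+\infty$. Directly from the definition,

$$e^{\xi_i}\ge\sigma_i/2\ \text{ if }\sigma_i\ge2\mu,\qquad e^{\xi_i}\le2\sigma_i\ \text{ if }\sigma_i\le L/2. \tag{3}$$

**Stable polynomials and omitted values.** Let $\mathbb H=\{\operatorname{Re}s>0\}$, and let $\overline{\mathbb H}$ be its closure including $\infty$. We use two published results. The first is the nonnegativity of the $2\times2$ minors of the Hurwitz matrix.

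**Lemma 1** (Asner [12]). *If a real polynomial $\sum_{k=0}^pc_ks^k$ with $c_p>0$ has all its zeros in $\operatorname{Re}s<0$, then all $c_k$ are positive and $c_{k-1}c_{k+2}\le c_kc_{k+1}$ for $1\le k\le p-2$.*

The second is the sharp form of Landau's theorem, transferred to $\mathbb H$, with the constant $4.37\ldots$ rounded up.

**Lemma 2** (Hempel [13]). *If $\phi$ is holomorphic on $\mathbb H$ and omits $0$ and $1$, then $s\,|\phi'(s)/\phi(s)|\le\big|\log|\phi(s)|\big|+5$ for all $s>0$.*

**Input distribution.** The following assumption is in force throughout.

**Assumption 1.** *$K:=\mathbb E\|S^{-1/2}x\|^4<\infty$ and $\mathbb E\,y^2\|x\|^2<\infty$.*

No symmetry of the input is required. By *Gaussian inputs* we mean $x\sim\mathcal N(0,S)$, for which $K=d(d+2)$.

## 4 Invariant distribution

Run two copies of (1) on the same samples from deterministic starts, and write $\Delta$ for their difference. Put

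$$D_n=\mathbb E\|S^{1/2}\Delta v_n\|^2,\qquad \zeta_n=(x_nx_n^\top-S)\Delta v_n .$$

Let $\mathbf e$ be a unit eigenvector with eigenvalue $\sigma_i$. Then $\mathbf e^\top\Delta w_n$ obeys a linear recurrence with characteristic polynomial $\chi_i$, forced by $-\gamma\,\mathbf e^\top\zeta_n$. Solving it gives

$$\mathbf e^\top\Delta v_n=\mathbf e^\top\mathbb E\Delta v_n-\sigma_i^{-1}\sum_{j<n}t_{i,n-j}\,\mathbf e^\top\zeta_j .$$

The $\zeta_j$ are martingale differences, so

$$\sigma_i\,\mathbb E(\mathbf e^\top\Delta v_n)^2=\sigma_i(\mathbf e^\top\mathbb E\Delta v_n)^2+\sum_{j<n}t_{i,n-j}^2\,\frac{\mathbb E(\mathbf e^\top\zeta_j)^2}{\sigma_i}. \tag{4}$$

This identity yields both a sufficient and a necessary condition for mixing.

**Lemma 3.** *Let $0<r<1$. Suppose that, for every $i$, the zeros of $\chi_i$ lie in $|z|<r$ and $\|T_i\|_r^2\le1/(2K)$. Then the chain has a unique invariant law with finite second moment, and $r(\Theta)\le r$.*

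*Proof.* We have $\mathbb E\|S^{-1/2}\zeta_j\|^2\le KD_j$. Multiply (4) by $r^{-2n}$ and sum over an eigenbasis and over $n\le N$. The noise terms contribute at most half of the left side. Letting $N\to\infty$,

$$\sum_nr^{-2n}D_n\le2\sum_nr^{-2n}\|S^{1/2}\mathbb E\Delta v_n\|^2=O(\|\Delta u_0\|^2). \tag{5}$$

Identity (4) also holds for $\Delta w_n$, with $\gamma\sigma_iz^{p-1}/\chi_i$ in place of $T_i$. This function has finite $r$-norm, so $\mathbb E\|\Delta u_n\|^2=O(r^{2n})\|\Delta u_0\|^2$. Thus the $n$-step kernel is $O(r^n)$-Lipschitz in $W_2$. It preserves finiteness of second moments by Assumption 1, and the contraction principle applies. ∎

**Lemma 4.** *Let $0<r<1$. If $r(\Theta)<r$, the zeros of every $\chi_i$ lie in $|z|<r$. If the inputs are Gaussian and $r(\Theta)<r^2$, then also $\|T_i\|_r\le1$ for every $i$.*

*Proof.* Take any $\rho\in(r(\Theta),1)$. Differences of means are bounded by $W_2$, so $\mathbb E\Delta u_n=O(\rho^n)$ for every initial difference. This proves the first claim.

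Next, couple chains $u_n^+,u_n^-,u_n^0$ started at $u,-u,0$. Since (1) is affine, $u_n^\pm=u_n^0\pm\Delta u_n$. Their second moments converge to a common limit with error $O(\rho^n)$. Hence

$$2\,\mathbb E\|\Delta u_n\|^2=\mathbb E\|u_n^+\|^2+\mathbb E\|u_n^-\|^2-2\,\mathbb E\|u_n^0\|^2=O(\rho^n).$$

Choosing $\rho<r^2$ and $u=(w,\dots,w)\ne0$ makes $\Sigma=\sum r^{-2n}D_n$ finite and positive. For Gaussian inputs, $\operatorname{Cov}(xx^\top v)=(v^\top Sv)S+Svv^\top S$, so $\mathbb E(\mathbf e^\top\zeta_j)^2\ge\sigma_iD_j$. Now (4) gives $\Sigma\ge\|T_i\|_r^2\,\Sigma$. ∎

## 5 Mixing analysis

**Fixed memory.** Cut $[\log\mu,\log L]$ into $p$ consecutive intervals $J_1,\dots,J_p$, allowing intervals of length zero. Each parity of the index is charged for its longest piece in each gap. Define

$$R_p=\min_{\text{cuts}}\ \max\left\{\sum_{i=1}^m\max_{k\text{ odd}}|J_k\cap G_i|,\ \ \sum_{i=1}^m\max_{k\text{ even}}|J_k\cap G_i|\right\},$$

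where an empty maximum is zero.

**Theorem 5.** *Under Assumption 1, for every spectrum and every $p\ge1$,*

$$\frac{e^{R_p}}{2p^2\,16^m}\ \le\ \tau_p\ \le\ 64\,p^2\,10^pK\,e^{R_p}.$$

Every spectrum has $R_1=\log\kappa$ and $R_2=\frac12\log\kappa$. Thus no retuning of $(\alpha,\beta,\gamma)$ improves the order obtained on the examples of [1]. The interior eigenvalues begin to matter at $p=3$.

Let $g$ be the piecewise linear function with $g(n)=1/n$ at the positive integers.

**Corollary 6** (Worst-case exponent). *Let $p\ge2$ and $q=\lfloor p/2\rfloor$. Among spectra with $m$ gaps and condition number $\kappa$, the geometric spectrum maximizes $R_p$. The maximum is $\theta\log\kappa$, where*

$$\theta=\begin{cases}1/p,& m=1,\\[2pt] 2/(p+1),& m=2\text{ and }p\text{ odd},\\[2pt] \frac12\,g\!\left(1+\frac{q-1}{m}\right),&\text{otherwise.}\end{cases}$$

*For fixed $m,p$ and bounded $K$, the worst-case value of $\tau_p$ is therefore $\Theta(\kappa^\theta)$.*

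In particular, with four or more eigenvalues, increasing the memory from $2q$ to $2q+1$ never improves the worst-case exponent.

**Unrestricted memory.** The constants of Theorem 5 depend on $p$, so the limit requires a separate analysis. Put

$$\Pi=\prod_{i=1}^m(1+\ell_i)^2,\qquad h=1+\min\{\ell_1,\tfrac12\log\Pi\}.$$

**Theorem 7.** *Under Assumption 1:*

1. *If $p\ge3+4\log\kappa$, then $\tau_p\le C^mK\,\Pi/h$.*
2. *For Gaussian inputs, $\tau_\infty\ge c^m\,\Pi/\log(3\Pi)$.*
3. *For Gaussian inputs in fixed dimension $d\ge2$, the worst-case value of $\tau_\infty$ at condition number $\kappa\to\infty$ is*
$$\Theta\!\left(\frac{(\log\kappa)^{2d-2}}{\log\log\kappa}\right).$$

**Growing dimension.** The next result locates the dimension at which longer memory stops improving the exponent.

**Theorem 8.** *Consider Gaussian inputs and let $\kappa\to\infty$. If $d=o(\log\kappa)$, then $\tau_\infty=\kappa^{o(1)}$ for every spectrum. If $d/\log\kappa\to\infty$, the geometric spectrum with $d$ distinct eigenvalues has $\tau_\infty\ge\kappa^{1/2-o(1)}$.*

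Section 9 outlines the arguments, and the Supplementary contains the full proofs.

## 6 Spectral analysis and parameter tuning

For $0<r<1$, set

$$s=\frac{z-r}{z+r},\qquad \delta=\frac{1-r}{1+r}.$$

This maps $\{|z|\ge r\}\cup\{\infty\}$ onto $\overline{\mathbb H}$, with $1\mapsto\delta$ and $\infty\mapsto1$. If a rational function $T$, viewed as a function of $s$, has no pole in $\overline{\mathbb H}$, Parseval's identity gives

$$\|T\|_r^2=\|T\|^2:=\frac1\pi\int_{\mathbb R}\frac{|T(\mathrm i\omega)|^2}{1+\omega^2}\,d\omega .$$

Tuning therefore reduces to the choice of one rational function.

**Lemma 9.** *Let $0<\delta<1$, and let $F(s)$ be a real rational function of degree at most $p$ with $F(\delta)=0$ and $F(1)=\infty$. Suppose that each $T_i=\sigma_i/(F+\sigma_i)$ has no pole in $\overline{\mathbb H}$ and satisfies $\|T_i\|^2\le1/(2K)$. Then $\tau_p\le1/\delta$.*

*Proof.* In the variable $z$, write $F=A/B$ in lowest terms with $A$ monic. Then $\deg B<\deg A\le p$ and $A(1)=0\ne B(1)$. Multiply both polynomials by a power of $z$ so that $\deg A=p$. Each zero of $\chi_i$ is either $0$ or a pole of $T_i$. Lemma 3 applies, and $1/(1-r)\le1/\delta$. ∎

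The next lemma checks stability and bounds the noise directly from coefficients. Its stability assertion is a weaker form of the Lipatov–Sokolov criterion [14].

**Lemma 10.** *Let $H(s)=\sum_{k=0}^pc_ks^k$ have positive coefficients with $6c_{k-1}c_{k+2}\le c_kc_{k+1}$ for $1\le k\le p-2$. Then all its zeros lie in $\operatorname{Re}s<0$, and*

$$\frac1\pi\int_{\mathbb R}\frac{\sum_{k<p}c_kc_{k+1}\omega^{2k}}{|H(\mathrm i\omega)|^2}\,d\omega\le2p .$$

The proof is in Section A.3.

## 7 Examples

**Example 11** (The inputs of [1]). The first input is $\mathcal N(0,\operatorname{diag}(\mu,1))$. The second has a Rademacher coordinate and an independent, centered uniform coordinate. Both have $m=1$ and $K\le8$.

For two eigenvalues, a tuning of optimal order for fixed $p$ is explicit.

**Lemma 12.** *Let $m=1$ and $\kappa\ge2$. Put $\rho=\kappa^{-1/p}$ and $\varepsilon=9^{-p}/(4K)$. Define $A,B$ by*

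$$A+\mu B=(z-1+\varepsilon\rho)^p,\qquad A+LB=(z-1+\varepsilon)^p .$$

*These define a chain of the form (1) with $r(\Theta)\le1-\varepsilon\kappa^{-1/p}/2$.*

*Proof.* Since $L\rho^p=\mu$, we have $A(1)=0\ne B(1)$. Put $r=1-\varepsilon\rho/2$ and

$$V_0=\frac{\varepsilon\rho}{z-1+\varepsilon\rho},\qquad V_1=\frac{\varepsilon}{z-1+\varepsilon}.$$

Then $|V_i|\le2$ on $|z|=r$, and summing a geometric series gives $\|V_i\|_r^2\le2\varepsilon$. Moreover,

$$T_0=\tfrac{\kappa}{\kappa-1}\big[(\rho+(1-\rho)V_0)^p-\rho^p\big],\qquad T_1=\tfrac{\kappa}{\kappa-1}\big[1-(1-(1-\rho)V_1)^p\big].$$

Hence $|T_i|\le3^p|V_i|$ on $|z|=r$, and Lemma 3 applies. ∎

On both examples, one additional stored iterate improves $\sqrt\kappa$ to $\kappa^{1/3}$. On the Gaussian example, Theorem 7 gives

$$\tau_\infty=\Theta\!\left(\frac{\log^2\kappa}{\log\log\kappa}\right).$$

With exact gradients, one could instead take $\varepsilon=1$ and $p\ge\log\kappa$. All characteristic roots would then have modulus at most $1-1/e$. The floor on this example is therefore due to sampling noise.

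## 8 Applications in realizable least-squares

If $y=w_*^\top x$, the invariant law is the point mass at $(w_*,\dots,w_*)$. The lower bounds then limit the rate of optimization. The upper bounds also have a finite-time form with a polynomial prefactor.

**Lemma 13.** *Suppose that $y=w_*^\top x$ and $w_0=\dots=w_{1-p}$. Under the hypotheses of Lemma 3,*

$$\mathbb Ef(v_n)\le3(1-r)^{-2}\,r^{2n}f(w_0)\qquad\text{for all }n\ge0 .$$

*Proof.* Start the second copy at $(w_*,\dots,w_*)$. The generating function of $\mathbf e^\top\mathbb E\Delta v_n$ is

$$\frac{1-T_i(z)}{1-1/z}\,\mathbf e^\top\Delta w_0 .$$

Since $T_i(1)=1$, the quotient has no pole in $|z|\ge r$. Its squared $r$-norm is at most $(1+\|T_i\|_r^2)/(1-r)^2\le\frac32(1-r)^{-2}$. Apply (5). ∎

Every chain that we construct satisfies these hypotheses, with $1/(1-r)$ at most the stated upper bound on $\tau_p$.

## 9 Proof outline for Theorems 5 and 7

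**Two ordered sequences of ratios.** Expand $\chi_i$ about $z=1$ and take logarithms of the ratios of consecutive coefficients. Mixing in time $\tau$ confines them to a window of length $\log(2p^2\tau)$. Lemma 1 orders the odd ratios, and separately the even ones.

The coefficients are affine in the eigenvalue. Up to a bounded error, each logarithmic ratio therefore changes along just one interval of the logarithmic spectral axis. While crossing a gap, we follow the ratio of a given parity that rises most. At an eigenvalue, we can switch to a later ratio of that parity without loss. The total rise is the charge in the definition of $R_p$. Lemma 10 reverses this argument.

**A speed limit for one holomorphic function.** The function $\Phi=\log(L\chi_0/\chi_m)$ travels from $\log\mu$ to $\log L$ as $s$ goes from $\delta$ to $1$. Stability at an interior eigenvalue makes $\Phi$ omit values, and Lemma 2 slows it down near that eigenvalue. At the two extreme eigenvalues, the noise constraint plays this role. Crossing half of gap $i$ costs a factor of order $1+\ell_i$ in $s$, with a logarithmic saving in the lowest half-gap.

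## 10 Discussions

The order $\sqrt\kappa$ on the examples of [1] is optimal for two stored iterates. Longer memory improves it by the amounts in Theorems 5 and 7.

The fast chains need to know the eigenvalues, though not the eigenvectors, and they need not be stable at curvatures inside the gaps. With label noise, the invariant law depends on $\Theta$, and we make no claim about its variance. The lower bounds concern (1), so they do not cover schedules, preconditioning or data-dependent stepsizes. We have not determined the exponent of $\tau_\infty$ when $d/\log\kappa$ tends to a positive constant.

## A Supplementary

### A.1 The cutting problem and Corollary 6

**A normal form.** Given a cut, choose integers $1=k_0\le\dots\le k_m=p$ with $\log\sigma_i\in J_{k_i}$. Gap $i$ consists of the pieces with indices in $[k_{i-1},k_i]$. Let $N_i^{\rm o}$ and $N_i^{\rm e}$ count the odd and even integers in this range.

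Within each gap, replace the lengths of all pieces of one parity by their average. This does not increase either charge. Therefore

$$R_p=\min\ \max\Big\{\sum_iX_i,\ \sum_iY_i\Big\}\quad\text{subject to}\quad N_i^{\rm o}X_i+N_i^{\rm e}Y_i=\ell_i,\quad X_i,Y_i\ge0, \tag{6}$$

where the minimum also runs over the $k_i$. Conversely, any such data define a cut.

**Upper bounds.** Let $n_i$ be positive integers with $\sum(n_i-1)=q-1$. Choose the gap $j$ at which the partial sums of $\ell_i/n_i$ reach half of their total.

- For $i<j$, use $n_i$ equal odd pieces, separated by even pieces of length zero.
- For $i>j$, do the same with the parities reversed.
- In gap $j$, use $n_j$ pieces of each parity. Choose $X_j+Y_j=\ell_j/n_j$ so that the two charges agree.

Intervals continue across the ends of gaps, so this uses $2q$ intervals in total. Hence $R_p\le R_{2q}\le\frac12\sum\ell_i/n_i$. Take the $n_i$ as equal as possible and average over their cyclic shifts. This gives

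$$R_p\le\tfrac12\,g\big(1+(q-1)/m\big)\log\kappa .$$

For $m=1$, use $p$ equal intervals instead. For $m=2$ and $p=2q+1$, take $k_1=q+1$ and divide each gap into $q+1$ equal pieces. These cuts give the other two upper bounds.

**Lower bounds for equal gaps.** By homogeneity, assume $\ell_i=1$. In a minimizer of (6), put

$$n_i=\max(N_i^{\rm o},N_i^{\rm e})=1+\lfloor(k_i-k_{i-1})/2\rfloor .$$

Then $X_i+Y_i\ge1/n_i$. If $\sum(n_i-1)\le q-1$, convexity and monotonicity of $g$ give

$$R_p\ge\frac12\sum_i\frac1{n_i}\ge\frac m2\,g\Big(1+\frac{q-1}m\Big). \tag{7}$$

Since $g(t)\ge1/t$, this is at least $m\theta$ in all three cases.

Otherwise $p=2q+1$ and every $k_i$ is odd. Then $N_i^{\rm o}=n_i$, $N_i^{\rm e}=n_i-1$ and $\sum(n_i-1)=q$. Let $n=\max_in_i\ge2$ and $Q=\sum1/n_i$. Since $nX_i+(n-1)Y_i\ge n/n_i$, a weighted average of the two charges gives

$$R_p\ge\frac{n}{2n-1}\,Q .$$

For $m=1$, this equals $1/p$. For $m=2$, let $n'=q+2-n$. The bound becomes

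$$R_p\ge\frac{2(q+2)}{(2n-1)(2n')}\ge\frac2{q+1},$$

because the two integers in the denominator sum to $2q+3$. For $m\ge3$, we have $Q\ge3/n\ge\frac{2n-1}{n(n-1)}$, and hence

$$R_p\ge\frac12\Big(Q+\frac1{n(n-1)}\Big).$$

The right side is $\frac12\sum1/n_i$ after one largest $n_i$ has been reduced by one. The second inequality of (7) applies to this reduced vector. ∎

### A.2 The lower bound in Theorem 5

Let $r(\Theta)<r<1$, and write $\chi_i(1+t)=\sum_kc_{k,i}t^k$. By Lemmas 4 and 1, the numbers $E_{k,i}=\log(c_{k-1,i}/c_{k,i})$, $1\le k\le p$, are well defined and satisfy

$$E_{k,i}\le E_{k+2,i}. \tag{8}$$

**The window.** Each zero $t$ satisfies $1-r\le-\operatorname{Re}t\le2$ and $|t|^2\le-2\operatorname{Re}t$. Thus, in a real irreducible factor of degree $j\in\{1,2\}$, the ratio of any coefficient to the next lies in $[(1-r)/j,\,2j]$.

For polynomials with positive coefficients, the largest such ratio is subadditive under multiplication. Indeed, in each term of a non-leading coefficient of a product, at least one of the two indices can be raised. The same holds for the reversed polynomials. Therefore

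$$\log\frac{1-r}p\le E_{k,i}\le\log(2p). \tag{9}$$

**The cut.** Put $\eta_k=\log(Lc_{k,0}/c_{k,m})$. Since $c_{0,i}=\gamma\sigma_i$ and $c_{p,i}=1$, we have $\eta_0=\log\mu$ and $\eta_p=\log L$. By (2),

$$E_{k,i}=E_{k,m}+\psi_k(\xi_i),\qquad \psi_k(\xi)=\log\frac{e^{\eta_{k-1}}+e^\xi}{e^{\eta_k}+e^\xi},$$

with limits taken at $\pm\infty$. The function $\psi_k$ is within $\log2$ of $\max(\eta_{k-1},\xi)-\max(\eta_k,\xi)$. If $\eta_{k-1}<\eta_k$, the latter has slope one on $[\eta_{k-1},\eta_k]$ and slope zero elsewhere.

Define $\lambda_k=\min\{\log L,\max_{j\le k}\eta_j\}$ and $J_k=[\lambda_{k-1},\lambda_k]$. If $|J_k|>0$, then $J_k\subseteq[\eta_{k-1},\eta_k]$. By (3), clipping $\xi_i$ to $[\log\mu,\log L]$ gives a point within $\log2$ of $\log\sigma_i$. So, whenever $|J_k|>0$,

$$E_{k,i}-E_{k,i-1}\ge|J_k\cap[\xi_{i-1},\xi_i]|-2\log2\ge|J_k\cap G_i|-4\log2. \tag{10}$$

**Telescoping.** One parity has charge at least $R_p>0$. Choose indices $j_1\le\dots\le j_m$ of this parity that attain its maxima in the gaps and have $|J_{j_i}|>0$. This is possible because maximizers are automatically ordered on the gaps with a positive maximum. On the other gaps we repeat a neighboring choice.

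By (9), (8) and (10), in that order,

$$\log\frac{2p^2}{1-r}\ge E_{j_m,m}-E_{j_1,0}\ge\sum_{i=1}^m(E_{j_i,i}-E_{j_i,i-1})\ge R_p-m\log16 .$$

Let $r\downarrow r(\Theta)$. ∎

### A.3 Lemma 10 and the upper bound in Theorem 5

**Proof of Lemma 10.** Set $c_k=0$ outside $0\le k\le p$. Expanding the product gives

$$\operatorname{Re}\big(H'(\mathrm i\omega)\overline{H(\mathrm i\omega)}\big)=\sum_{k<p}\omega^{2k}\sum_{j\ge0}(-1)^j(2j+1)\,c_{k-j}c_{k+1+j}.$$

By hypothesis, $c_{k-1}/c_k$ grows by a factor of at least $6$ when $k$ increases by $2$. Each term of an inner sum therefore has at most half the modulus of the preceding term. Hence the expression is at least $\frac12\sum c_kc_{k+1}\omega^{2k}>0$, and $H$ has no zero on the imaginary axis.

The hypotheses define a convex set in the coordinates $\log c_k$, so the number of zeros in the left half-plane is constant on this set. The set contains $\prod_{k=1}^p(s+t^k)$ for large $t$. Thus all zeros lie in the left half-plane. It follows that $\int_{\mathbb R}\operatorname{Re}(H'/H)(\mathrm i\omega)\,d\omega=p\pi$, which gives the integral bound. ∎

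**Choosing the ratios.** Take a minimizer of (6), with intervals $J_k=[\lambda_{k-1},\lambda_k]$. For odd $k$ and $0\le i\le m$, define

$$\bar E_{k,i}=\sum_{j=1}^mX_j\,\mathbf 1\big[\,k>k_j\ \text{ or }\ (k\ge k_{j-1}\text{ and }j\le i)\,\big].$$

For even $k$, use $Y_j$ in place of $X_j$. Then

$$0\le\bar E_{k,i}\le R_p,\qquad \bar E_{k,i}\le\bar E_{k+2,i},\qquad \bar E_{k,i}-\bar E_{k,i-1}=|J_k\cap G_i| .$$

Put $\varepsilon=1/(16p^2K)$ and $\delta=\frac14\varepsilon10^{-p}e^{-R_p}$. Choose $\rho_0,\dots,\rho_p>0$ so that the numbers $\bar c_{k,i}=\rho_k\max(e^{\lambda_k},\sigma_i)$ satisfy

$$\frac{\bar c_{k-1,i}}{\bar c_{k,i}}=\varepsilon\,10^{k-p}\,e^{\bar E_{k,i}-R_p}\in[4\delta,\varepsilon]. \tag{11}$$

It suffices to impose this at $i=0$, since the logarithms of both sides increase by $|J_k\cap G_i|$ across gap $i$.

**The rational function.** Set

$$P(s)=\sum_{k=1}^p\rho_ke^{\lambda_k}s^k,\qquad N(s)=\sum_{k=0}^{p-1}\rho_ks^k,\qquad F(s)=\frac{(1-\delta/s)P(s)}{(1-s)N(s)}.$$

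Then $\deg F\le p$, $F(\delta)=0$ and $F(1)=\infty$. Also $T_i=\sigma_i(1-s)N/H_i$, where

$$H_i=(1-\delta/s)P+\sigma_i(1-s)N .$$

Fix $i$ and omit it from the coefficient subscripts. The $k$th coefficient of $P+\sigma_iN$ lies in $[\bar c_k,2\bar c_k]$. Passing to $H_i$ subtracts a nonnegative amount of at most $\delta\bar c_{k+1}+\bar c_{k-1}\le\bar c_k/2$, with out-of-range terms set to zero. Thus $H_i$ has degree $p$ and coefficients $c_k\in[\bar c_k/2,2\bar c_k]$. By (11),

$$\frac{c_{k-1}c_{k+2}}{c_kc_{k+1}}\le\frac{16}{100}<\frac16 .$$

Lemma 10 shows that $T_i$ has no pole in $\overline{\mathbb H}$. Finally,

$$|\sigma_iN(\mathrm i\omega)|^2\le p\sum_{k<p}\bar c_k^2\,\omega^{2k}\le4p\varepsilon\sum_{k<p}c_kc_{k+1}\omega^{2k}.$$

Lemma 10 now gives $\|T_i\|^2\le8p^2\varepsilon=1/(2K)$, and Lemma 9 completes the proof. ∎

### A.4 The upper bound in Theorem 7

**Scales.** Let $M=1000$ and $\varepsilon=c\,2^{-m}/K\le1/200$, with $c$ fixed below. Put $\ell_1'=\ell_1+h$, and $\ell_j'=\ell_j$ for $j>1$. Let $n_j\ge0$ be the least integer with

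$$e^{\ell_j'}2^{-n_j}\le M^2(1+\ell_j')^2 .$$

Define

$$\omega_m=\varepsilon,\qquad \frac{\omega_j}{\omega_{j-1}}=e^{\ell_j'}2^{-n_j},\qquad \bar\omega_j=\sqrt{\omega_{j-1}\omega_j}.$$

If $n_j>0$, then $\omega_j/\omega_{j-1}\ge M^2(1+\ell_j')^2/2$. Hence the $\omega_j$ increase, $n_j\le2\ell_j'$, and $n_j\sqrt{\omega_{j-1}/\omega_j}\le3/M$. Summing geometric series over the indices with $n_j>0$ gives

$$\sum_{j\le i}n_j\bar\omega_j\le\frac{6\omega_i}M,\qquad \sum_{j>i}\frac{n_j}{\bar\omega_j}\le\frac6{M\omega_i}. \tag{12}$$

Using $e^t\ge(1+t)^2/2$ for $t\ge0$ and $h\le1+\ell_1$, we also obtain

$$2^{-m}\Pi\le\varepsilon/\omega_0\le4M^{2m}\Pi. \tag{13}$$

**The rational function.** Put $F=Z-\mu$, where

$$Z(s)=\mu e^{-h}\,\frac{1+s/\omega_0}{1-s}\prod_{j=1}^m\Gamma_j(s)^{n_j},\qquad \Gamma_j(s)=\frac{\bar\omega_j+2s}{\bar\omega_j+s}.$$

Then $F(1)=\infty$ and $\deg F\le1+\sum n_j\le3+4\log\kappa$. For $\operatorname{Re}s\ge0$,

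$$1\le|\Gamma_j|\le2,\qquad |\log\Gamma_j|\le|s|/\bar\omega_j,\qquad |\log(\Gamma_j/2)|\le\bar\omega_j/|s| .$$

The logarithmic bounds follow by integrating $s/(\bar\omega_j+ts)$ over $t\in[1,2]$, and $\bar\omega_j/(s+t\bar\omega_j)$ over $t\in[\frac12,1]$.

**The smallest eigenvalue.** The function $T_0=\mu/Z$ has no pole in $\overline{\mathbb H}$. By (13) and $e^{2h}\le e^2\Pi$,

$$\|T_0\|^2\le\frac{e^{2h}}\pi\int_{\mathbb R}\frac{d\omega}{1+\omega^2/\omega_0^2}=e^{2h}\omega_0\le e^2\,2^m\varepsilon .$$

**The other eigenvalues.** For $i\ge1$, we have $T_i=\sigma_i/(Z+\sigma_i-\mu)$ and

$$Z=\sigma_i\,\frac{s+\omega_0}{\omega_i(1-s)}\,\Lambda^-\Lambda^+,\qquad \Lambda^-=\prod_{j\le i}(\Gamma_j/2)^{n_j},\qquad \Lambda^+=\prod_{j>i}\Gamma_j^{n_j}.$$

For $\operatorname{Re}s\ge0$, we have $|\Lambda^-|\le1\le|\Lambda^+|$, and (12) gives

$$|\log\Lambda^-|\le\frac{6\omega_i}{M|s|},\qquad |\log\Lambda^+|\le\frac{6|s|}{M\omega_i}.$$

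Note also that $\sigma_i<2\mu$ implies $h<2$ and $n_1=\dots=n_i=0$. Three cases cover the closed half-plane.

1. Suppose $|s|\ge16\omega_i$. Then $|Z|\ge\sigma_i|s|/(2\omega_i|1-s|)\ge4\sigma_i$. Hence $|T_i|\le4\omega_i|1-s|/|s|$.

2. Suppose $|s|\le\omega_i/16$ and $n_j>0$ for some $j\le i$. Then $\omega_0\le2\omega_i/M^2$, so $|Z|\le\sigma_i/4$. Since $\sigma_i\ge2\mu$, we get $|T_i|\le4$.

3. Otherwise, $|s|<16\omega_i$, and either $|s|>\omega_i/16$ or $\Lambda^-\equiv1$. Each of $\Lambda^-$, $\Lambda^+$ and $1-s$ has argument at most $0.1$ in modulus. Thus $|\arg Z|\le2\pi/3$, and
$$|Z+\sigma_i-\mu|\ge\tfrac12\big(|Z|+\sigma_i-\mu\big).$$
If $\sigma_i\ge2\mu$, this is at least $\sigma_i/4$. If $\sigma_i<2\mu$, we use $|Z|\ge\mu e^{-2}/2$. In both cases $|T_i|\le C$.

So $T_i$ has no pole in $\overline{\mathbb H}$, and integration gives $\|T_i\|^2\le C\omega_i\le C\varepsilon$. Fix $c$ so that all squared norms are at most $1/(2K)$.

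**The rate.** On $[0,1)$, the function $Z$ increases from $\mu e^{-h}$ to infinity. Let $\delta$ solve $Z(\delta)=\mu$, so that $F(\delta)=0$. Case 1 with $i=m$ gives $\delta<16\varepsilon$. By (12),

$$h=\log\Big(1+\frac\delta{\omega_0}\Big)+\sum_jn_j\log\Gamma_j(\delta)-\log(1-\delta)\le\frac{2\delta}{\omega_0}.$$

Lemma 9 and (13) give $\tau_p\le2/(h\omega_0)\le C^mK\Pi/h$. ∎

### A.5 The lower bound and the worst case in Theorem 7

Let $r(\Theta)<r^2<1$, and use the variable $s$ of Section 6. By Lemma 4, $U=\chi_0/\chi_m$ is holomorphic and nonzero on $\overline{\mathbb H}$. The function $\Phi=\log(LU)$ has a branch that is real for $s>0$, with

$$\Phi(\delta)=\log\mu,\qquad\Phi(1)=\log L .$$

Discard the interior eigenvalues that lie below $2\mu$ or above $L/2$. Each removal merges two gaps, one of which is shorter than $\log2$. It therefore reduces $\Pi$ by a factor of at most $4$, and it suffices to treat the remaining spectrum.

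**Interior eigenvalues.** By (2), the function $-e^{\Phi-\xi_i}$ omits $0$ and $1$ for $0<i<m$. Lemma 2 and (3) give

$$s|\Phi'(s)|\le|\Phi(s)-\log\sigma_i|+6\qquad(s>0). \tag{14}$$

**Extreme eigenvalues.** We have

$$U=1-(1-\kappa^{-1})T_m,\qquad (\kappa U)^{-1}=\kappa^{-1}+(1-\kappa^{-1})T_0 .$$

By Lemma 4, both $\Psi=\Phi-\log L$ and $\Psi=\log\mu-\Phi$ satisfy $\|e^\Psi\|^2\le2$.

For either choice, let $\varphi$ be the Poisson integral of the boundary values of $\frac12\log(1+|e^\Psi|^2)$. Both $\varphi$ and $\varphi-\operatorname{Re}\Psi$ are nonnegative and harmonic on $\mathbb H$. Such a function $V$ obeys Harnack's estimate $s|\nabla V(s)|\le V(s)$. Hence $s|\Psi'(s)|\le2\varphi(s)-\Psi(s)$.

For $0<s\le1$, the Poisson kernel satisfies

$$\frac{s}{s^2+\omega^2}\le\frac1{s(1+\omega^2)} .$$

Jensen's inequality then gives $2\varphi(s)\le\log(1+2/s)$. Therefore

$$s|\Psi'(s)|\le|\Psi(s)|+\log(3/s)\qquad(0<s\le1). \tag{15}$$

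For $\Psi=\Phi-\log L$, apply Grönwall's inequality in $t=\log(1/s)$, starting from $\Psi(1)=0$. This yields

$$|\Phi(s)-\log L|\le\frac1s\int_0^\infty e^{-t}(t+\log3)\,dt\le\frac3s. \tag{16}$$

**Crossing the gaps.** Consider the first points in $[\delta,1]$ at which $\Phi$ reaches each endpoint and each midpoint of a gap. These points occur in increasing order.

If $s|\Phi'|\le|\Phi-\lambda|+D$, then $\log(|\Phi-\lambda|+D)$ is $1$-Lipschitz in $\log s$. Passing between the levels $\lambda$ and $\lambda\pm\ell/2$ thus multiplies $s$ by at least $1+\ell/(2D)$. Consequently:

- By (14), a half of gap $i$ adjacent to an interior eigenvalue costs a factor of at least $(1+\ell_i)/12$.
- By (15), the lowest half-gap costs at least $(1+\ell_1)/(2\log(3/\delta))$.
- By (16), the midpoint of the highest gap is reached at a point with $1/s\ge\max(1,\ell_m/6)\ge(1+\ell_m)/12$.

Multiplying these $2m$ factors gives

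$$\delta^{-1}\log(3/\delta)\ge c^m\Pi .$$

Either $1/\delta\ge\Pi$ or $\log(3/\delta)\le\log(3\Pi)$. In both cases $1/\delta\ge c^m\Pi/\log(3\Pi)$. Since $1/\delta\le4/(1-r^2)$, letting $r^2\downarrow r(\Theta)$ proves part 2.

**The worst case.** The geometric spectrum with $m=d-1$ gives the lower bound in part 3. For the upper bound, use part 1 and $m\le d-1$. If $h=1+\ell_1$, then $\Pi/h\le(1+\log\kappa)^{2m-1}$. Otherwise $\Pi/h=\Pi/(1+\frac12\log\Pi)$, which increases with $\Pi$, and $\Pi\le(1+\log\kappa)^{2m}$. Both cases give the stated upper bound. ∎

### A.6 Proof of Theorem 8

The arithmetic–geometric mean inequality gives $\Pi\le(1+\log\kappa/m)^{2m}$. If $d=o(\log\kappa)$, then $C^mK\Pi=\kappa^{o(1)}$, and Theorem 7 proves the first claim.

For the second, define $\Phi$ as in Section A.5, without discarding eigenvalues. We claim that for every $\eta>0$ there is a $D$ such that, whenever all gaps have length at most $1/D$,

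$$s|\Phi'(s)|\le2+\eta\qquad\text{if }s>0\text{ and }\Phi(s)\in[\log\mu+D,\ \log L-D]. \tag{17}$$

Suppose not, and take counterexamples $(\Phi_D,s_D)$ with $D\to\infty$. The functions

$$\Psi_D(\zeta)=\Phi_D(s_D\zeta)-\Phi_D(s_D)$$

are holomorphic on $\mathbb H$, with $\Psi_D(1)=0$ and $|\Psi_D'(1)|>2+\eta$. By (2), they omit the values $\xi_i-\Phi_D(s_D)\pm\mathrm i\pi$ for $0<i<m$.

Given a real number $t$, choose $i=i(D)$ with $\log\sigma_i-\Phi_D(s_D)\to t$. Then $\sigma_i/\mu$ and $L/\sigma_i$ tend to infinity, so $\xi_i-\log\sigma_i\to0$. Thus every point $t\pm\mathrm i\pi$ is a limit of omitted values.

Normalize two such sequences of omitted values to $0$ and $1$. Montel's theorem then gives a locally uniform subsequential limit $\Psi$ of the $\Psi_D$, with $\Psi(1)=0$ and $|\Psi'(1)|\ge2+\eta$. By Hurwitz's theorem, $\Psi$ omits both lines $\mathbb R\pm\mathrm i\pi$, so $|\operatorname{Im}\Psi|<\pi$. Therefore $e^{\Psi/2}$ maps $\mathbb H$ into itself and fixes $1$. Schwarz's lemma gives $|\Psi'(1)|\le2$, a contradiction.

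When $d/\log\kappa\to\infty$, the gaps of the geometric spectrum tend to zero. Integrating (17) gives

$$\log\frac1\delta\ge\frac{\log\kappa-2D}{2+\eta}.$$

Since $1/\delta\le4/(1-r^2)$ and $\eta$ is arbitrary, $\tau_\infty\ge\kappa^{1/2-o(1)}$. ∎
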